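\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sublevel Sets and Extensions of\\ Strongly Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We characterize the sublevel sets of strongly quasiconvex functions by an
integral test on the diameters of their slices, and we find the best modulus
of continuity compatible with a given sublevel set. The same test identifies
the convex bodies from which all continuous strongly quasiconvex functions
extend to the whole space.

\medskip

\noindent{\small \emph{Keywords}: Strong quasiconvexity; Sublevel sets;
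Extension of functions}

\medskip

\noindent\textbf{Mathematics Subject Classification:} 26B25; 52A41; 90C26.
\end{abstract}

\section{Introduction}

Let $X$ be a real normed space and $K\subseteq X$ a nonempty, bounded, closed
and convex set. There is always a quasiconvex function $h:X\to\R$ with
\begin{equation}\label{level}
K=\{x\in X:\ h(x)\leq0\},
\end{equation}
for instance the distance to $K$. For which $K$ can $h$ be chosen
\emph{strongly} quasiconvex?

The question is suggested by a result of Hadjisavvas and Lara \cite{HL},
recalled below as Theorem \ref{HL}. They add up the defining inequality over a
chain of collinear points and obtain, with no continuity assumption, a lower
bound for the growth of $h$ along a ray. We shall run their argument over a
chain of parallel hyperplanes approaching $K$. The resulting bound depends on
the shape of $K$, and it can be infinite.

\begin{example}
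Let $K=[-1,1]\times[-2,0]$ in the Euclidean plane, and suppose that
\eqref{level} holds with $h$ strongly quasiconvex of modulus $\gamma$. For
$t>0$, let $u(t)\geq0$ be the infimum of $h$ on the line $x_2=t$. A point of
this line is at distance at least $1$ from one of the vertices $(\pm1,0)$, and
the midpoint of the two lies on the line $x_2=t/2$. Hence
$u(t/2)\leq u(t)-\gamma/8$, and iteration contradicts $u\geq0$.
\end{example}

The closest earlier results that we know concern Lipschitz functions. Their
level sets were related to strongly convex sets by Vial \cite{V}; see also
\cite[Section 3.2]{GLM}. Nam and Sharkansky \cite{NS} showed that a norm is
strongly quasiconvex on bounded sets exactly when its modulus of convexity has
power type $2$, and Long and Nam \cite{LN} studied distances to strongly
convex sets. However, strongly quasiconvex functions need not even be
continuous \cite{HLY,NS}, so these results leave the question open. A related
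problem is extension. De Bernardi and Vesel\'y \cite{DV} showed that all
continuous quasiconvex functions on a compact convex body in $\R^n$ have
continuous quasiconvex extensions if and only if the body is strictly convex.
We know of no counterpart for strong quasiconvexity.

This note solves both problems. For $f$ in the unit sphere $S^*$ of $X^*$ and
$t>0$, put
\begin{gather*}
\sigma_f=\sup_Kf,\qquad d_f(t)=\diam\{x\in K:\ f(x)\geq\sigma_f-t\},\\
J_K(t)=\sup_{f\in S^*}\int_0^t d_f(s)^2\,\frac{ds}{s}.
\end{gather*}
In $\R^n$, we prove that \eqref{level} has a strongly quasiconvex solution if
and only if
\begin{equation}\label{D}
J_K(1)<\infty,\tag{D}
\end{equation}
and a continuous one if and only if
\begin{equation}\label{D0}
\lim_{t\to0^+}J_K(t)=0.\tag{D$_0$}
\end{equation}
For a convex body, \eqref{D} also says exactly that every continuous strongly
quasiconvex function on $K$ has a strongly quasiconvex extension to $\R^n$,
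and \eqref{D0} says that it has a continuous one. The two conditions are
different, and strict convexity implies neither. Our constructions do not
depend on the dimension and work in Hilbert spaces and in $L^p$, $1<p\leq2$.

\section{Preliminaries}

Following Polyak \cite{P}, a real function $h$ on a convex set $C\subseteq X$
is strongly quasiconvex with modulus $\gamma>0$ when
\begin{equation}\label{sqc}
h((1-\theta)x+\theta y)\leq\max\{h(x),h(y)\}
-\frac{\gamma}{2}\theta(1-\theta)\|x-y\|^2
\end{equation}
for all $x,y\in C$ and $\theta\in[0,1]$. A finite-valued supremum of such
functions again satisfies \eqref{sqc}. We shall need the first half of
\cite[Theorem 4]{HL}.

\begin{theorem}[Hadjisavvas--Lara]\label{HL}
Let $h$ satisfy \eqref{sqc} on $C$, and let $z,y\in C$ and $w\in\,]z,y]$ be
such that $h(z)\leq h(w)$. Then
$h(y)\geq h(w)+\frac{\gamma}{4}\left(\|y-z\|^2-\|w-z\|^2\right)$.
\end{theorem}

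We call $X$ \emph{$2$-uniformly convex with constant $\kappa>0$} if it is
complete and
\begin{equation}\label{kappa}
\|(1-\theta)x+\theta y\|^2\leq(1-\theta)\|x\|^2+\theta\|y\|^2
-\kappa\theta(1-\theta)\|x-y\|^2
\end{equation}
for all $x,y\in X$ and $\theta\in[0,1]$. One may take $\kappa=1$ in Hilbert
spaces, and $\kappa=p-1$ in $L^p$ for $1<p\leq2$ (see \cite{BCL}). The space
$\R^n$ always carries its Euclidean norm.

Throughout, $B$ is the closed unit ball, $K$ is nonempty, bounded, closed and
convex, and $\delta=\diam K$. We call $K$ a convex body if it has interior
points. For $f\in S^*$ and $t>0$, define
\begin{equation}\label{R}
R_f(t)=\inf_{f(y)=\sigma_f+t}\ \sup_{x\in K}\frac{\|y-x\|^2}{2f(y-x)},
\qquad
\omega_K(t)=\sup_{f\in S^*}\int_0^tR_f(s)\,ds,
\end{equation}
and set $\omega_K(0)=0$. In a Hilbert space, $R_f(t)$ is the least radius of a
ball that contains $K$ and is tangent to the hyperplane $\{f=\sigma_f+t\}$.
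Writing $y=w+tv$ with $f(w)=\sigma_f$ and a fixed $v$ with $f(v)=1$, we see
that $R_f$ is an infimum of continuous functions of $t$, hence measurable.

\begin{lemma}\label{compare}
For all $f\in S^*$ and $t,r>0$,
\begin{gather}
\max\Big\{\frac t2,\ \frac\delta4,\ \frac{d_f(t)^2}{16t}\Big\}\leq R_f(t)
\leq t+\sup_{s\geq t}\frac{d_f(s)^2}{s},\label{Rbounds}\\
\frac{J_K(t)}{16}\leq\omega_K(t)\leq\frac{t^2}{2}+J_K(r)+\frac{\delta^2t}{r}.
\label{wbounds}
\end{gather}
Thus \eqref{D} holds if and only if $\omega_K(t)$ is finite for some
(equivalently, every) $t>0$, and \eqref{D0} holds if and only if
$\omega_K(0^+)=0$.
\end{lemma}

\begin{proof}
The quotient in \eqref{R} is at least $\|y-x\|/2$, which gives the first two
lower bounds. On the slice of depth $t$ we have $f(y-x)\leq2t$ and
$\sup_x\|y-x\|\geq d_f(t)/2$, which gives the third.

Given $\varepsilon>0$, choose $x_0$ in that slice and $y$ with
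$f(y)=\sigma_f+t$ and $\|y-x_0\|\leq t+\varepsilon$. If $x\in K$ and
$s=f(y-x)$, then $s\geq t$ and $\|x-x_0\|\leq d_f(s)$. So the quotient is at
most $(t+\varepsilon)^2/t+d_f(s)^2/s$, and \eqref{Rbounds} follows.

Since $d_f$ is nondecreasing, the supremum in \eqref{Rbounds} is at most
$\int_t^\infty d_f(s)^2s^{-2}ds$. By Fubini's theorem,
\[
\int_0^tR_f(s)\,ds\leq\frac{t^2}{2}
+\int_0^\infty d_f(s)^2\,\frac{\min\{s,t\}}{s^2}\,ds.
\]
Splitting the last integral at $r$ gives the upper bound in \eqref{wbounds}.
The lower bound comes from \eqref{Rbounds}.
\end{proof}

All our constructions use the following functions of two variables. Let
$\lambda:\,]0,\infty[\,\to\R$ be nonincreasing, with $\ell:=\inf\lambda>0$,
and assume that $U(t):=\int_0^t\lambda(s)\,ds$ is finite. Then $U$ is a
concave increasing bijection of $[0,\infty[$, and $t\lambda(t)\leq U(t)$. For
$a\in\R$, $b\geq0$ and $\tau>0$, set
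\begin{gather*}
p_\tau(a,b)=a-\tau+\frac{b}{\lambda(\tau)},\qquad
g=\sup_{\tau>0}\lambda(\tau)p_\tau,\qquad
T=\sup_{\tau>0}\min\{\tau,p_\tau\},\\
G=\min\{g,0\}+2U(\max\{T,0\}).
\end{gather*}
As $2T\leq a+b/\ell$, the function $G$ is finite. Where all $p_\tau\leq0$, we
have $T\leq0$ and $G=g\leq0$. Elsewhere, $T>0$ and $G=2U(T)>0$. In particular,
\begin{equation}\label{Gsign}
G(0,0)=0,\qquad G(a,b)>0\ \text{ whenever }a>0.
\end{equation}

\begin{lemma}\label{barrier}
The function $G$ has the following properties:
\begin{enumerate}
\item[$(a)$] $|G(a,b)-G(a',b')|\leq4U\big(|a-a'|+|b-b'|/\ell\big)$.
\item[$(b)$] If \eqref{kappa} holds, then for all $z\in X$ and $f\in S^*$ the
function $y\mapsto G(f(y-z),\|y-z\|^2)$ is strongly quasiconvex on $X$ with
modulus $2\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ Let $\varepsilon=|a-a'|+|b-b'|/\ell>0$. Between the two points each
$p_\tau$, and hence $T$, changes by at most $\varepsilon$. So the second term
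of $G$ changes by at most $2U(\varepsilon)$.

Next, $g_\varepsilon:=\sup_{\tau\geq\varepsilon}\lambda(\tau)p_\tau$ changes
by at most $\varepsilon\lambda(\varepsilon)\leq U(\varepsilon)$. For
$\tau<\varepsilon$, treating $a\leq0$ and $a>0$ separately, we get
\[
\min\{\lambda(\tau)p_\tau,0\}\leq\min\{\lambda(\varepsilon)a+b,0\}
\leq\min\{g_\varepsilon,0\}+\varepsilon\lambda(\varepsilon).
\]
Hence $0\leq\min\{g,0\}-\min\{g_\varepsilon,0\}\leq U(\varepsilon)$
everywhere, and the first term of $G$ also changes by at most
$2U(\varepsilon)$.

$(b)$ For $v\leq0$ we have $\{G\leq v\}=\{g\leq v\}$, and for $t>0$ we have
$\{G\leq2U(t)\}=\bigcap_{\tau>t}\{p_\tau\leq t\}$. These sets are convex, so
$G$ is quasiconvex. By \eqref{kappa}, it only remains to show that
\begin{equation}\label{slope}
G(a,b+\eta)\geq G(a,b)+\eta\qquad\text{for all }\eta\geq0.
\end{equation}
The function $T(a,\cdot)$ is continuous and nondecreasing. Splitting
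$[b,b+\eta]$ at one of its zeros, we may assume that it does not change sign
on this interval. If $T\leq0$ there, then $G=g$ and \eqref{slope} is an
equality.

Suppose that $T\geq0$ there, and take $t>T(a,b+\eta)$. For $\tau\geq t$ we
have $p_\tau(a,b+\eta)<t$, so $p_\tau(a,b)<t-\eta/\lambda(t)$. For $\tau<t$,
\[
2\min\{\tau,p_\tau(a,b)\}\leq a+\frac{b}{\lambda(\tau)}
\leq t+p_t(a,b)<2t-\frac{\eta}{\lambda(t)}.
\]
Therefore $T(a,b)\leq t-\eta/(2\lambda(t))$, and
\[
2U(t)-2U(T(a,b))\geq2\lambda(t)\,(t-T(a,b))\geq\eta.
\]
Let $t$ decrease to $T(a,b+\eta)$. Since $\min\{g,0\}$ is nondecreasing in
$b$, we obtain \eqref{slope}.
\end{proof}

\section{Main Results}

We begin with a lower bound for the growth away from a sublevel set, and a
construction that matches it.

\begin{theorem}\label{main}
Let $h$ be strongly quasiconvex with modulus $\gamma$ on a convex set
$C\supseteq K$. Let $f\in S^*$ and $\alpha\in\R$ be such that $h\leq\alpha$ on
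$K$ and $h\geq\alpha$ on $C\cap\{f>\sigma_f\}$. Then
\begin{equation}\label{growth}
h(y)\geq\alpha+\gamma\int_0^{f(y)-\sigma_f}R_f(s)\,ds
\qquad\text{for all }y\in C\cap\{f>\sigma_f\}.
\end{equation}
Conversely, let $X$ be $2$-uniformly convex with constant $\kappa$, let
$\delta>0$, and assume \eqref{D}. Then for every $\gamma>0$ there is a
strongly quasiconvex function $h:X\to\R$ with modulus $\gamma$ such that
$K=\{h\leq0\}$ and, for all $r\geq0$ and $x,y\in K+rB$,
\begin{equation}\label{modulus}
|h(x)-h(y)|\leq\frac{16\gamma}{\kappa}\Big(3+\frac{2r}{\delta}\Big)\,
\omega_K(\|x-y\|).
\end{equation}
\end{theorem}

\begin{proof}
$(\Rightarrow)$: Fix $y_0\in C$ with $t_0:=f(y_0)-\sigma_f>0$. For
$0<t\leq t_0$, put
\[
u(t)=\inf\{h(y):\ y\in C,\ f(y)=\sigma_f+t\}\in[\alpha,\infty[.
\]
Let $0<s<t$ and $x\in K$, and let $y\in C$ satisfy $f(y)=\sigma_f+t$. The
number $\theta=(t-s)/f(y-x)$ lies in $]0,1-s/t]$, and $f$ takes the value
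$\sigma_f+s$ at $y+\theta(x-y)$. Since $h(x)\leq h(y)$, \eqref{sqc} gives
\[
h(y)-u(s)\geq\frac\gamma2\theta(1-\theta)\|y-x\|^2
\geq\gamma(t-s)\,\frac st\,\frac{\|y-x\|^2}{2f(y-x)}.
\]
Taking the supremum over $x$ and then the infimum over $y$, we find
\[
u(t)-u(s)\geq\gamma(t-s)\,\frac st\,R_f(t).
\]
So $u$ is nondecreasing and $u'\geq\gamma R_f$ almost everywhere. By
Lebesgue's theorem on monotone functions,
$h(y_0)-\alpha\geq u(t_0)-u(0^+)\geq\int_0^{t_0}u'(s)\,ds$, which proves
\eqref{growth}.

$(\Leftarrow)$: Fix $f\in S^*$. By \eqref{D}, $d_f(0^+)=0$. As $X$ is
complete, the slices have a common point $z_f\in K$, and $f(z_f)=\sigma_f$.
Write $a(x)=f(x-z_f)$ and $b(x)=\|x-z_f\|^2$, and define
\[
\lambda(t)=\max\Big\{\delta,\ \sup_{x\in K}\frac{b(x)}{t-a(x)}\Big\}.
\]
This function is nonincreasing, and its infimum is $\ell=\delta$.

We check that $\lambda\leq8R_f$. Let $f(y)=\sigma_f+t$, and let $\rho$ be the
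corresponding supremum over $K$ in \eqref{R}. For $x\in K$,
\[
b(x)\leq2\|y-x\|^2+2\|y-z_f\|^2\leq4\rho(t-a(x))+4\rho t\leq8\rho(t-a(x)).
\]
Moreover, $\delta\leq4R_f(t)$ by \eqref{Rbounds}. Hence $\lambda\leq8R_f$ and
$U\leq8\omega_K<\infty$.

Let $G$ be the function associated with $\lambda$, and put
$h_f(x)=G(a(x),b(x))$. By the choice of $\lambda$, all $p_\tau(a(x),b(x))$ are
nonpositive for $x\in K$, so $h_f\leq0$ on $K$. By \eqref{Gsign}, $h_f>0$ on
$\{f>\sigma_f\}$. For $x,y\in K+rB$ we have
$|b(x)-b(y)|\leq2(\delta+r)\|x-y\|$. Lemma \ref{barrier}$(a)$ and the
concavity of $U$ therefore give
\[
|h_f(x)-h_f(y)|\leq32\,(3+2r/\delta)\,\omega_K(\|x-y\|).
\]
It follows that $h=\frac{\gamma}{2\kappa}\sup_{f\in S^*}h_f$ is finite and
satisfies \eqref{modulus}. It has modulus $\gamma$ by Lemma
\ref{barrier}$(b)$, and $K=\{h\leq0\}$ by the separation theorem.
\end{proof}

\begin{remark}\label{optimal}
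If $K=\{\overline x\}$ with $\overline x$ a minimizer, then $R_f(t)\geq t/2$,
and \eqref{growth} yields the quadratic growth
$h(y)\geq h(\overline x)+\frac\gamma4\|y-\overline x\|^2$ of \cite{HL,NS}.
The choice $K=[z,w]$, $C=[z,y]$ yields Theorem \ref{HL}.

Furthermore, \eqref{growth} shows that every solution of \eqref{level} with
modulus $\gamma$ satisfies
\begin{equation}\label{lower}
\sup_{K+tB}h\geq\gamma\,\omega_K(t),\qquad t>0.
\end{equation}
For the solution constructed above, the left-hand side is at most
$80\gamma\omega_K(t)/\kappa$ when $t\leq\delta$. So $\gamma\omega_K$ is the
best possible modulus of continuity near $K$, up to the factor $80/\kappa$.
\end{remark}

We can now describe the sublevel sets.

\begin{theorem}\label{char}
Let $X$ be $2$-uniformly convex, $\delta>0$ and $0<\beta\leq1$. There is a
strongly quasiconvex function $h:X\to\R$ with $K=\{h\leq0\}$ which is
\begin{enumerate}
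\item[$(a)$] bounded on bounded sets, if and only if \eqref{D} holds;
\item[$(b)$] uniformly continuous on bounded sets, if and only if \eqref{D0}
holds;
\item[$(c)$] $\beta$-H\"older on bounded sets, if and only if
$\sup_{f\in S^*}d_f(t)=O(t^{\beta/2})$ as $t\to0^+$.
\end{enumerate}
If $X=\R^n$, then $(a)$ remains true with no boundedness requirement, and
$(b)$ with mere continuity.
\end{theorem}

\begin{proof}
Parts $(a)$ and $(b)$ follow from \eqref{modulus}, \eqref{lower} and Lemma
\ref{compare}. In the same way, a function as in $(c)$ exists if and only if
$\omega_K(t)=O(t^\beta)$ as $t\to0^+$. This implies the bound on the slices,
because $d_f(t)^2\log2\leq J_K(2t)\leq16\omega_K(2t)$. Conversely, if
$d_f(s)^2\leq cs^\beta$ for all $f$ and $s$, then
$R_f(t)\leq t+ct^{\beta-1}$ by \eqref{Rbounds}, so $\omega_K(t)=O(t^\beta)$.

Finally, a quasiconvex function on $\R^n$ is bounded above on every simplex,
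so the left-hand side of \eqref{lower} is automatically finite. A continuous
function on $\R^n$ is uniformly continuous on bounded sets.
\end{proof}

The same conditions allow us to prescribe the values of the function on $K$.

\begin{theorem}\label{extension}
Let $X$ be $2$-uniformly convex with constant $\kappa$, let $K$ be a convex
body, and let $h:K\to\R$ be strongly quasiconvex with modulus $\gamma$.
\begin{enumerate}
\item[$(a)$] If \eqref{D} holds and $h$ is bounded above, then $h$ has a
strongly quasiconvex extension $H:X\to\R$ with modulus $\gamma$.
\item[$(b)$] If \eqref{D0} holds and $h$ is uniformly continuous, then $h$ has
a strongly quasiconvex extension $H:X\to\R$ with modulus $\kappa\gamma/256$
which is uniformly continuous on bounded sets.
\end{enumerate}
\end{theorem}

\begin{proof}
$(a)$ Let $k$ be the function constructed in Theorem \ref{main}, and let
$c=\sup_K(h-k)<\infty$. Put $H=h$ on $K$ and $H=k+c$ elsewhere, so that
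$H\leq k+c$ on $X$. If one of $x,y$ lies outside $K$, then
$\max\{k(x),k(y)\}$ is attained outside $K$, and so
$\max\{H(x),H(y)\}=\max\{k(x),k(y)\}+c$. In this case $H$ inherits
\eqref{sqc} from $k$, and otherwise it inherits it from $h$.

$(b)$ After scaling $h$, we may take $\gamma=4$. Let $\varphi$ be a continuous
nondecreasing modulus of continuity of $h$, with $\varphi(0)=0$. For each
$z\in K$ that is not a minimizer, we shall construct a strongly quasiconvex
function $H_z$ on $X$ with $H_z\leq h$ on $K$ and $H_z(z)=h(z)$.

Fix $z$, and subtract a constant so that $h(z)=0$. The convex set $\{h<0\}$
has interior points and does not contain $z$. Hence there is $f\in S^*$ such
that $a(x):=f(x-z)$ is nonpositive on it. Let $b(x)=\|x-z\|^2$ and
$e=\sigma_f-f(z)\geq0$. If $x\in K$ and $a(x)>0$, then $h\geq0$ at $x$ and at
$(x+z)/2$, so $h(x)\geq b(x)/2$ by \eqref{sqc}. For $t>0$, define
\begin{gather*}
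u(t)=\inf\{h(x):\ x\in K,\ a(x)\geq t\}\in[t^2/2,\infty],\\
K_t=\{x\in K:\ h(x)<u(t)\},\qquad
M(t)=t+\sup_{x\in K_t}\frac{b(x)}{2t-a(x)},\\
\mu(t)=\inf_{0<s\leq t}M(s),\qquad V(t)=\int_0^t\mu(s)\,ds.
\end{gather*}
The set $K_t$ contains $\{h\leq0\}$, and $a<t$ on $K_t$. Any $x_0$ with
$h(x_0)<0$ gives $M(t)\geq t+b(x_0)/(2t+\delta)$, so $\inf M>0$.

We shall twice use the following implication, valid for any $y\in X$ with
$a(y)\geq t$:
\begin{equation}\label{Q}
\|x-y\|^2\leq Q\,(2t-a(x))\ \text{ for all }x\in K_t
\quad\Longrightarrow\quad M(t)\leq8Q.
\end{equation}
Indeed, $x=z$ gives $t^2\leq\|y-z\|^2\leq2Qt$. Thus $t\leq2Q$, and
$b(x)\leq2Q(2t-a(x))+4Qt\leq6Q(2t-a(x))$ on $K_t$.

\emph{Step 1: $V\leq4u$.} Let $0<s<t<e$, and let $y\in K$ satisfy $a(y)=t$.
For $x\in K_t$, put $\theta=(t-s)/(2t-a(x))\leq1-s/t$. Then
$a(y+\theta(x-y))\geq s$ and $h(x)<h(y)$, so
\[
u(s)\leq h(y)-2\theta\,\frac st\,\|x-y\|^2.
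\]
Hence \eqref{Q} applies with $Q=t(h(y)-u(s))/(2s(t-s))$. The infimum defining
$u(t)$ may be restricted to $\{a=t\}$, because moving a point of $\{a>t\}$
towards $z$ does not increase $h$. Therefore
\[
M(t)\leq4\,\frac ts\cdot\frac{u(t)-u(s)}{t-s}.
\]
Since $u$ is nondecreasing, $\mu\leq M\leq4u'$ almost everywhere on $]0,e[$,
and $V(t)\leq4u(t)$ for $0<t\leq e$. For $t>e$ we have $u(t)=\infty$.

\emph{Step 2: a bound for $V$ that does not depend on $z$.} Let $0<r\leq1$,
and take $z_f\in K$ with $f(z_f)=\sigma_f$, as in Theorem \ref{main}. If
$e>0$, the point $z+r(z_f-z)$ shows that $u(re)\leq\varphi(r\delta)$. So
$V(re)\leq4\varphi(r\delta)$, and this is trivial if $e=0$.

Now let $t>re$ and $f(y)=\sigma_f+t$, and let $\rho$ be the corresponding
supremum over $K$ in \eqref{R}. For $x\in K_t$,
\[
f(y-x)=e+(t-a(x))\leq(2t-a(x))/r.
\]
So \eqref{Q} applies with $Q=2\rho/r$, and $M(t)\leq16R_f(t)/r$. Altogether,
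for every $t>0$,
\begin{equation}\label{W}
V(t)\leq W(t):=\inf_{0<r\leq1}
\Big(4\varphi(r\delta)+\frac{16\,\omega_K(t)}{r}\Big)<\infty,
\end{equation}
and $W(0^+)=0$ by \eqref{D0}.

\emph{Step 3: comparison with $h$.} Take $\lambda(\tau)=4\mu(\tau/4)$, so that
$U(\tau)=16V(\tau/4)$ and $\ell=4\inf M$. We claim that, for $y\in K$ and
$\tau>0$,
\begin{equation}\label{claim}
2b(y)>\lambda(\tau)(\tau-a(y))\quad\Longrightarrow\quad h(y)\geq U(\tau)/64.
\end{equation}
With $t=\tau/4$, we have to prove that $h(y)\geq V(t)/4$. If $a(y)\geq t$,
this follows from Step 1. Otherwise, put $m=\max\{-a(y),0\}$. The hypothesis
gives $b(y)>2\mu(t)(3t+m)$, so there is $w\in\,]z,y[$ with
$b(w)=2\mu(t)(2t+m)$. Choose $s\in\,]0,t]$ with $M(s)\leq\frac32\mu(t)$. Since
$a(w)\geq-m$, we have $b(w)>M(s)(2s-a(w))$, and so $w\notin K_s$. Thus
$h(w)\geq u(s)>h(z)$. Theorem \ref{HL} and Step 1 now give
\[
h(y)\geq h(w)+b(y)-b(w)\geq V(s)/4+2t\mu(t).
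\]
As $V(t)-V(s)\leq tM(s)\leq\frac32t\mu(t)$, this proves \eqref{claim}.

\emph{Step 4: the functions $H_z$.} Let $G$ be associated with $\lambda$, and
put
\begin{gather*}
G_z(y)=G(a(y),b(y)),\qquad
\psi(v)=\frac{v}{128}-\varphi\big(\sqrt{\max\{-v,0\}}\big),\\
H_z=h(z)+\psi\circ G_z.
\end{gather*}
We have $\psi(v-\eta)\leq\psi(v)-\eta/128$ for $\eta\geq0$. By Lemma
\ref{barrier}$(b)$, $H_z$ is strongly quasiconvex with modulus
$\kappa/64=\kappa\gamma/256$. By \eqref{Gsign}, $H_z(z)=h(z)$.

Let $y\in K$. If $h(y)\leq0$, the hypothesis of \eqref{claim} fails for every
$\tau$. Then $G_z(y)\leq-b(y)$, so $H_z(y)\leq-\varphi(\|y-z\|)\leq h(y)$. If
$h(y)>0\geq G_z(y)$, then $H_z(y)\leq0<h(y)$. Finally, let $G_z(y)>0$. Every
$\tau$ with $p_\tau(a(y),b(y))>0$ satisfies $U(\tau)\leq64h(y)$ by
\eqref{claim}, and $T(a(y),b(y))$ is at most the supremum of these $\tau$.
Hence $G_z(y)\leq128h(y)$. In all cases, $H_z(y)\leq h(y)$.

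\emph{Step 5: equicontinuity.} Since $M(s)\geq s$, we have
$\lambda(\tau)=\ell$ for $\tau>\ell$. Considering the cases
$\ell\geq\sqrt\varepsilon$ and $\ell<\sqrt\varepsilon$, we get
$U(\varepsilon/\ell)\leq U(\sqrt\varepsilon)+\varepsilon$ for all
$\varepsilon\geq0$. With $\varepsilon=|b(x)-b(y)|$, Lemma \ref{barrier}$(a)$
and \eqref{W} give
\[
|G_z(x)-G_z(y)|\leq64\,W(\|x-y\|)+64\,W(\sqrt\varepsilon)+4\varepsilon,
\]
where $W(0)=0$. On a bounded set, $\varepsilon\leq c\|x-y\|$ with $c$
independent of $z$. Moreover, $G_z(z)=0$, $\psi$ is continuous and $h$ is
bounded. So the functions $H_z$ are uniformly bounded and uniformly
equicontinuous on bounded sets.

Consequently $H=\sup_zH_z$ is finite, uniformly continuous on bounded sets and
strongly quasiconvex with the stated modulus. It agrees with $h$ at every
point of $K$ that is not a minimizer. There is at most one minimizer, so
$H=h$ on $K$ by continuity.
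\end{proof}

\begin{remark}
The constant $256$ has not been optimized. We do not know whether the modulus
$\gamma$ can be kept in part $(b)$.
\end{remark}

In finite dimensions, the hypotheses on $K$ are also necessary.

\begin{corollary}
Let $K\subseteq\R^n$ be a convex body. Every continuous strongly quasiconvex
function on $K$ has a strongly quasiconvex extension $H:\R^n\to\R$ if and only
if \eqref{D} holds. The extension can always be chosen continuous if and only
if \eqref{D0} holds.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{extension}. For necessity, we only need to extend
two continuous strongly convex functions.

We first show that $K$ is strictly convex. Let $H$ extend
$\|x\|^2-\sqrt{\dist(x,\partial K)}$, which is strongly convex because
$\dist(\cdot,\partial K)$ is concave on $K$. Suppose that $\partial K$
contains a nondegenerate segment $I$. Choose $z$ in its relative interior and
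$z'\in I$ with $\|z'\|<\|z\|$, and take $f\in S^*$ with $f\leq f(z)$ on the
convex set $A=\{H<H(z)\}$. If $w$ is interior to $K$, then
$\dist(z+\theta(w-z),\partial K)\geq\theta\dist(w,\partial K)$, so
$z+\theta(w-z)\in A$ for small $\theta>0$. Hence $f\leq f(z)$ on $K$, and $f$
is constant on $I$. Apply \eqref{growth} with $[z,z']$ in place of $K$ and
$\alpha=H(z)$. By \eqref{Rbounds}, the integrand is at least
$\|z-z'\|^2/(16s)$, which contradicts the finiteness of $H$.

Now define
\[
h(x)=\sup_{c\in\R^n}\Big(\|x-c\|^2-\max_{w\in K}\|w-c\|^2\Big),\qquad x\in K.
\]
This function is nonpositive, lower semicontinuous and strongly convex. Let
$x\in\partial K$ have an outer unit normal $\nu$. The choice $c=x-j\nu$ gives
\[
-h(x)\leq\max_{w\in K}\big(\|w-x\|^2+2j\langle\nu,w-x\rangle\big).
\]
A maximizer $w_j$ satisfies $0\leq\langle\nu,x-w_j\rangle\leq\delta^2/(2j)$,
so $w_j\to x$ as $j\to\infty$ by strict convexity. Thus $h=0$ on $\partial K$.
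It follows that $h$ is continuous at boundary points, and it is continuous in
the interior by convexity.

Let $H$ be a strongly quasiconvex extension of $h$, let $y\notin K$, and let
$w$ be interior to $K$. At the point $x\in\partial K\cap\,]w,y[$ we have
$0=H(x)<\max\{H(w),H(y)\}$, so $H(y)>0$. Hence $K=\{H\leq0\}$. Theorem
\ref{char} gives \eqref{D}, and gives \eqref{D0} if $H$ is continuous.
\end{proof}

We close with two planar examples. The first shows how flat a level curve can
be. A threshold of the same shape occurs in a necessary condition for
Skorokhod embedding in bounded time \cite{AHS}.

\begin{example}
Let $\partial K$ be smooth, with positive curvature except at the origin, near
which it is the graph $x_2=\exp(-|x_1|^{-q})$, $q>0$. Then \eqref{D0} holds if
$q<2$, while \eqref{D} fails if $q\geq2$.

For $f(x)=-x_2$ and small $t$ we have $d_f(t)\geq2(\log\frac1t)^{-1/q}$, which
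proves the second assertion. For the first, let $d=d_f(t)$ with $f$ arbitrary.
The arc of $\partial K$ in the slice has length at least $d$. It therefore
contains a subarc of length $d/4$ whose distance from the origin along
$\partial K$ is at least $d/4$. On this subarc the curvature is at least
$k=c_1\exp(-c_2d^{-q})$, with $c_1,c_2>0$ depending only on $K$. The unit
tangent $v$ turns through at most $2\pi$, so $|f(v)|\geq kd/(16\pi)$ on at
least half of the subarc. The variation of $f$ on the whole arc is at most
$2t$, whence $t\geq kd^2/(256\pi)$. This gives
$d_f(t)=O((\log\frac1t)^{-1/q})$ uniformly in $f$, and \eqref{D0} follows for
$q<2$.
\end{example}

The second example shows that a single sublevel set can force a strongly
quasiconvex function to be discontinuous.

\begin{example}
In the unit disc $B$, choose pairwise disjoint caps whose chords have lengths
$2l_j\leq1$, with $l_j\to0$. Replace the arc of the $j$th cap by the flatter
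arc of radius $r_j=\exp(l_j^{-2})$ with the same endpoints, and let $B_j$ be
the corresponding disc. Then $K=B\cap\bigcap_jB_j$ satisfies \eqref{D} but not
\eqref{D0}.

An intersection of discs of radii at most $r$ contains, with any $x$ and $y$,
the disc of radius $\|x-y\|^2/(8r)$ about $(x+y)/2$. So its slices of depth
$t$ have squared diameter at most $8rt$. Identify $f$ with a unit vector. If
$f\in K$, comparison with $B$ gives $d_f(t)^2\leq8t$. Otherwise $f$ lies on a
removed arc, say the $j$th. Then $\sigma_f\geq1-2l_j^2$, and $\sigma_f$ is
also the maximum of $f$ on $B\cap B_j$, which is attained on the new arc.
Hence
\[
d_f(t)^2\leq\min\{8r_jt,\ 8t+16l_j^2\}.
\]
Splitting the integral at $1/r_j$, we get $J_K(1)\leq32$.

On the other hand, let $f$ be the outer normal to the $j$th chord. The new arc
rises at most $1/r_j$ above that chord, so $d_f(t)\geq2l_j$ for $t\geq1/r_j$.
Therefore $J_K(r_j^{-1/2})\geq2l_j^2\log r_j=2$ for every $j$.
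\end{example}

\begin{thebibliography}{99}

\bibitem{AHS}\textsc{S. Ankirchner, D. Hobson, P. Strack}, Finite, integrable
and bounded time embeddings for diffusions, \textit{Bernoulli}, \textbf{21},
1067--1088, (2015).

\bibitem{BCL}\textsc{K. Ball, E.A. Carlen, E.H. Lieb}, Sharp uniform convexity
and smoothness inequalities for trace norms, \textit{Invent. Math.},
\textbf{115}, 463--482, (1994).

\bibitem{DV}\textsc{C.A. De Bernardi, L. Vesel\'y}, Extendability of
quasiconvex functions in finite-dimensional normed spaces, arXiv:2603.05206,
(2026).

\bibitem{GLM}\textsc{S.-M. Grad, F. Lara, R.T. Marcavillaca}, Strongly
quasiconvex functions: what we know (so far), \textit{J. Optim. Theory Appl.},
\textbf{205}, article 38, (2025); arXiv:2410.23055.

\bibitem{HL}\textsc{N. Hadjisavvas, F. Lara}, Characterizations of strongly
quasiconvex functions, \textit{J. Global Optim.}, \textbf{94}, 997--1003,
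(2026); arXiv:2509.21580.

\bibitem{HLY}\textsc{N.T.V. Hang, F. Lara, N.D. Yen}, Discontinuous strongly
quasiconvex functions, arXiv:2512.03934, (2025).

\bibitem{LN}\textsc{V.S.T. Long, N.M. Nam}, On the strong quasiconvexity of
norms and distance functions, arXiv:2605.25614, (2026).

\bibitem{NS}\textsc{N.M. Nam, J. Sharkansky}, On strong quasiconvexity of
functions in infinite dimensions, arXiv:2409.17450, (2024).

\bibitem{P}\textsc{B.T. Polyak}, Existence theorems and convergence of
minimizing sequences in extremum problems with restrictions, \textit{Soviet
Math. Dokl.}, \textbf{7}, 72--75, (1966).

\bibitem{V}\textsc{J.-P. Vial}, Strong convexity of sets and functions,
\textit{J. Math. Econom.}, \textbf{9}, 187--205, (1982).

\end{thebibliography}
\end{document}
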